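# Fast computation of the breakdown point of ℓ₁-type M-estimators at fixed designs

Claude

*Autonomous unpublished manuscript*

ABSTRACT: At a fixed design $X$ with $N$ points and full rank $p$, the breakdown point of ℓ₁-type M-estimators is $\mathcal M(X)/N$. The algorithm of Mizera and Müller (2001) for $\mathcal M(X)$ needs about $N^p$ operations. We give deterministic algorithms with smaller exponents, for fixed $p$ and any fixed $\eta>0$. If the model has an intercept, $\mathcal M(X)$ is computed exactly in $O(N^{p-1+\eta})$ arithmetic operations. For $p\ge3$ it is computed up to one observation in $O(N^{(p-1)/2+\eta})$ operations, which is nearly linear for three parameters. Without an intercept, the two exponents are $p-1+1/p+\eta$ and $p/2+\eta$. We also show that exact computation is, up to a logarithmic factor, at least as hard as finding the largest number of given integer points of $\mathbb R^{p-1}$ that lie on one hyperplane.

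KEYWORDS: Breakdown point; ℓ₁-estimator; Computational complexity; Identification index; Zonotope

## 1 Introduction

Let $X=(x_1,\dots,x_N)^\top$ be the $N\times p$ design matrix of a linear model, with rank $p\ge2$. For $\beta\ne0$ and $E\subseteq\{1,\dots,N\}$, put

$$m(\beta,E,X)=\frac{\sum_{n\in E}|x_n^\top\beta|}{\sum_{n=1}^N|x_n^\top\beta|},\qquad m(E,X)=\max_{\beta\neq 0} m(\beta,E,X),$$

and

$$\mathcal M(X)=\min\{\operatorname{card}E: m(E,X)\ge1/2\}.\tag{1.1}$$

When only the responses can be contaminated, $\mathcal M(X)/N$ is the breakdown point of the ℓ₁-estimator, of Huber's estimator and of the other ℓ₁-type M-estimators. See He et al. (1990), Ellis and Morgenthaler (1992), and Mizera and Müller (1999).

Mizera and Müller (2001, Proposition 2) proved that $m(E,X)$ is always attained at a $\beta$ orthogonal to $p-1$ linearly independent design points. Their algorithm runs through these directions, at most $\binom N{p-1}$ in number, and sorts $N$ values for each. It thus takes $O(N^p\log N)$ operations. Giloni and Padberg (2004) later formulated the problem as a mixed-integer program. The numbers $\max_{\operatorname{card}E=k}m(E,X)$ are the nullspace constants of compressed sensing, which are NP-hard to compute when $p$ is part of the input (Tillmann and Pfetsch, 2014). For the related problem of zonotope containment, Froese et al. (2026) give an enumeration bound and prove W[1]-hardness with respect to the dimension. We know of no earlier exact algorithm for (1.1) with an exponent below $p$.

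In this note we lower the exponent. *Time* means the number of arithmetic operations and comparisons on real numbers. The dimension $p$ is fixed, and $\eta$ is an arbitrarily small positive constant, which may change from line to line within proofs. Implied constants depend on $p$ and $\eta$ only. Let $\mathbf 1=(1,\dots,1)^\top$ and let $q$ be the rank of $(X,\mathbf 1)$. The model *has an intercept* if $q=p$. Otherwise $q=p+1$.

**Theorem** *There are deterministic algorithms for the following tasks.*

*(a) Find $\mathcal M(X)$ and a set attaining the minimum in (1.1), in time $O(N^{p-1+\eta})$ if the model has an intercept, and in time $O(N^{p-1+1/p+\eta})$ otherwise.*

*(b) Given $0<\varepsilon\le1/2$, find a set $E$ with $m(E,X)\ge1/2$ and*

$$\mathcal M(X)\le\operatorname{card}E\le\mathcal M(X)+\lceil\varepsilon N\rceil$$

*in time $O(N^{1+\eta}+\varepsilon^{-(q-1)/2-\eta})$.*

With $\varepsilon=1/N$, part (b) determines $\mathcal M(X)$ up to one observation. The time is $O(N^{p/2+\eta})$ for every design, and $O(N^{(p-1)/2+\eta})$ if there is an intercept and $p\ge3$. No general position is assumed.

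The tools come from computational geometry. We use recursive cuttings (Clarkson, 1988; Chazelle, 1993) and parametric search (Megiddo, 1983). Low-crossing partitions were used to approximate zonotopes by Matoušek (1996); see Fu (2026) for a recent deterministic compression of zonotopes. The exponent $(p-1)/2$ is the classical one for approximating convex bodies by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975). Arya et al. (2017) nearly attained it as a running time for polytopes given by their vertices or facets. The unit ball of $\|X\beta\|_1$, however, may have of the order of $N^{p-1}$ facets. The new step is to construct the approximation directly from the design points, and then to handle each of its directions without reading the design again.

Sections 2–4 prove the theorem. Section 5 relates the exponent $p-1$ to the identification index, and Section 6 gives two examples.

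## 2 A fractional version of $\mathcal M(X)$

For $\omega\in[0,1]^N$, let $m(\beta,\omega,X)=\sum_n\omega_n|x_n^\top\beta|/\|X\beta\|_1$. Define

$$\kappa(\beta)=\min\Big\{\sum_n\omega_n:\ \omega\in[0,1]^N,\ m(\beta,\omega,X)\ge1/2\Big\},\qquad\kappa^*=\min_{\beta\ne0}\kappa(\beta).$$

The second minimum is attained, because the admissible pairs $(\beta,\omega)$ with $\|X\beta\|_1=1$ form a compact set. For given $\beta$, an optimal $\omega$ fills the indices in decreasing order of $|x_n^\top\beta|$. Hence $\lceil\kappa(\beta)\rceil$ is the least cardinality of a set $E$ with $m(\beta,E,X)\ge1/2$, and

$$\mathcal M(X)=\lceil\kappa^*\rceil.\tag{2.1}$$

Both $\kappa(\beta)$ and such a set can be found by sorting. The next proposition replaces sorting by the evaluation of norms. It is a variant of the familiar threshold formula for the sum of the $k$ largest terms (Ogryczak and Tamir, 2003).

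**Proposition 1** *Let*

$$\phi(\beta)=N+\|X\beta\|_1-\|X\beta+\tfrac12\mathbf 1\|_1-\|X\beta-\tfrac12\mathbf 1\|_1.\tag{2.2}$$

*For $\beta\ne0$, the function $s\mapsto\phi(s\beta)$ is concave on $[0,\infty)$, with Lipschitz constant at most $\|X\beta\|_1$. Its maximum equals $\kappa(\beta)$ and is attained in $[0,N/\|X\beta\|_1]$.*

*Proof.* Write $u_n=|x_n^\top\beta|$. Since $|u+\frac12|+|u-\frac12|=\max(2|u|,1)$, we have

$$\phi(s\beta)=\sum_n\min(su_n,\,1-su_n).$$

This gives concavity and the Lipschitz bound. The constraint defining $\kappa(\beta)$ reads $\sum_n(1-2\omega_n)u_n\le0$. By linear programming duality,

$$\kappa(\beta)=\max_{s\ge0}\ \min_{\omega\in[0,1]^N}\sum_n\{\omega_n+s(1-2\omega_n)u_n\}=\max_{s\ge0}\phi(s\beta).$$

The bound on the maximizer follows from $\phi(0)=0$ and $\phi(s\beta)\le N-s\|X\beta\|_1$. □

Take $G=X$ if there is an intercept, and $G=(X,\mathbf 1)$ otherwise. Then $G$ has full column rank $q$, and $X\beta+\tau\mathbf 1=Gz$ for a vector $z$ depending linearly on $(\beta,\tau)$. This linear map is found in time $O(N)$. All three norms in (2.2) are therefore values of the single function $z\mapsto\|Gz\|_1$.

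## 3 Evaluation of the ℓ₁ norm

In this section $G$ is any $N\times(D+1)$ matrix of full column rank, with $D\ge1$ fixed. Its rows are $g_n^\top$, and $h(z)=\|Gz\|_1$.

We first choose coordinates by a standard greedy procedure (compare Barequet and Har-Peled, 2001). For $i=1,\dots,D+1$, take $f_i$ orthogonal to $b_1,\dots,b_{i-1}$ with $h(f_i)=1$, and put $b_i=\sum_n\operatorname{sign}(g_n^\top f_i)g_n$. This takes time $O(N)$. We have $|b_j^\top z|\le h(z)$ for all $z$. The matrix $(b_j^\top f_i)$ is triangular, with unit diagonal and entries in $[-1,1]$. Thus the $f_i$ form a basis, and $z=\sum_i\theta_if_i$ implies $|\theta_j|\le h(z)+\sum_{i<j}|\theta_i|$. In this basis, which we use from now on, every column of $G$ has ℓ₁ norm one, and

$$2^{-D-1}\|z\|_1\le h(z)\le\|z\|_1.\tag{3.1}$$

A *cell* consists of a $D$-dimensional simplex $S\subset\{z:\|z\|_1=1\}$, a vector $a$, and a list $L$ of nonzero vectors. It represents the function

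$$h_S(z)=a^\top z+\sum_{g\in L}|g^\top z|,\qquad z\in S.$$

The *weight* of $g$ is $w(g)=\max_{z\in S}|g^\top z|$. The weight of the cell is $W=\sum_{g\in L}w(g)$.

The *initial cells* are the $2^{D+1}$ facets of the unit ℓ₁ ball, with $a=0$ and with the nonzero rows of $G$ as the list. They represent $h$, and their weight is at most $D+1$.

To *restrict* a cell to a smaller simplex $S'$, we keep in the list only the vectors $g$ for which $g^\top z$ takes both signs on $S'$. Each of the others is added to $a$, with the sign it has on $S'$. The function represented on $S'$ does not change.

We use two known facts.

(F1) (Haussler and Welzl, 1987; Matoušek, 1995.) Let $\rho\ge2$ be fixed. From $n$ hyperplanes in $\mathbb R^D$, with repetitions allowed, one can deterministically select $O(\rho\log\rho)$ in time $O(n)$, with the following property. Two points strictly separated by more than $n/\rho$ of the given hyperplanes are strictly separated by a selected one. The constant in the size bound depends on $D$ only.

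(F2) (Matoušek, 1992; trivial for $D=1$.) A set of $n\ge3$ points in $\mathbb R^D$ can be divided deterministically, in time $O(n^{1+\eta})$, into groups of two or three, so that every hyperplane strictly separates two members of only $O(n^{1-1/D})$ groups.

**Proposition 2** *For a sufficiently large fixed integer $r$, the following holds. Given a cell with list length $n$ and weight $W$, one can in time $O(n+1)$ divide its simplex into at most $r^{D+\eta}$ simplices, such that every restricted cell has list length at most $n/r$ and weight at most $W/r^2$.*

*Proof.* We may assume $n\ge1$. Take $\lceil nw(g)/W\rceil$ copies of the hyperplane $g^\top z=0$ for each $g\in L$. There are at most $2n$ copies in all. Apply (F1) to them, in the affine hull of $S$, with $\rho=(D+1)^2r$. Add the hyperplanes on which a barycentric coordinate of $S$ equals one of $1/\rho,2/\rho,\dots,1$.

The bottom-vertex triangulation of the resulting arrangement in $S$ has $O((r\log r)^D)$ simplices (Clarkson, 1988). For large $r$ this is at most $r^{D+\eta}$.

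Let $S'$ be one of these simplices. No selected hyperplane strictly separates two of its vertices, so each pair of vertices is strictly separated by at most $2n/\rho$ copies. If $g^\top z$ takes both signs on $S'$, then its hyperplane strictly separates two vertices. Such $g$ therefore account for at most $D(D+1)n/\rho\le n/r$ copies. Their number is at most $n/r$, and their total weight on $S$ is at most $W/r$.

Each barycentric coordinate varies by at most $1/\rho$ on $S'$. So $g^\top z$ varies there by at most $(D+1)w(g)/\rho\le w(g)/r$. If it also vanishes somewhere on $S'$, its weight on $S'$ is at most $w(g)/r$. □

The weight thus decreases twice as fast, on the logarithmic scale, as the length of the list. A list of small weight can in turn be shortened at little cost in accuracy.

**Proposition 3** *There is a constant $C$ with the following property. Given a cell with list length $n$ and weight $W$, and a number $\nu\ge C$, one can in time $O(n^{1+\eta})$ replace the list by one of length at most $\nu$ and weight at most $W$. At each point of $S$, the represented function decreases by an amount between $0$ and $CW\nu^{-2/D}$.*

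*Proof.* Identify $g$ with the vector of its values at the vertices of $S$. Then $w(g)=\|g\|_\infty$, and the value at $z\in S$ is $\lambda^\top g$, where $\lambda$ is the vector of barycentric coordinates of $z$. The sign of $g$ may be changed freely.

We proceed in rounds. Each round begins by adding up proportional vectors, oriented alike. This requires only sorting and does not change the function. Let $n$ be the current length, and stop if $n\le\nu$.

At least $n/2$ vectors have $w(g)\le2W/n$. After changes of sign, at least $n/(2D+2)$ of these have their normalization $u=g/w(g)$ on one common facet of the cube $[-1,1]^{D+1}$. Apply (F2) to these distinct points $u$, within that facet, and take one pair from each group. We get at least $n/(6D+6)$ disjoint pairs, of which any hyperplane strictly separates only $O(n^{1-1/D})$.

Integrate this bound over the hyperplanes $u_i=t$, $-1\le t\le1$, and sum over $i$. It follows that the distances $\|u-u'\|_1$ within the pairs add up to $O(n^{1-1/D})$. Hence at least half of the pairs satisfy $\|u-u'\|_1=O(n^{-1/D})$. Replace each such pair $g,g'$ by $g+g'$. The weight does not increase.

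At a point $z$, this replacement lowers the function by

$$|\lambda^\top g|+|\lambda^\top g'|-|\lambda^\top(g+g')|.$$

This amount is zero unless the hyperplane $\lambda^\top u=0$ strictly separates $u$ and $u'$. In that case $|\lambda^\top u|\le\|u-u'\|_1$, so the amount is at most $2|\lambda^\top g|\le(4W/n)\|u-u'\|_1$. The total loss at $z$ in the round is therefore

$$O\big(n^{1-1/D}\cdot(W/n)\cdot n^{-1/D}\big)=O(Wn^{-2/D}).$$

Each round removes a fixed fraction of the list. So both the losses and the running times are bounded by geometric series, which gives the assertion. □

**Proposition 4** *(i) Let $1\le t\le N$. After preprocessing in time $O(Nt^{D-1+\eta})$, the value $h(z)$ and a subgradient can be computed for any $z$ in time $O(\log N+N/t)$. The computation branches only on signs of linear forms in $z$. It makes $O(\log N)$ successive tests, followed by one batch of at most $N/t$ tests. For fixed outcomes of the tests, the returned value is linear in $z$.*

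*(ii) Let $0<\xi\le1/2$. In time $O(N^{1+\eta}+\xi^{-D/2-\eta})$ one can cover $\{z:\|z\|_1=1\}$ by $O(\xi^{-D/2-\eta})$ simplices $S$, and find vectors $a_S$, such that*

$$(1-\xi)h(z)\le a_S^\top z\le h(z)\qquad\text{for }z\in S.\tag{3.2}$$

*For any $z\neq0$, a simplex containing $z/\|z\|_1$ can then be found in time $O(\log(1/\xi))$.*

*Proof.* Apply Proposition 2 recursively, starting from the initial cells at depth $0$. At depth $j$ there are $O(r^{(D+\eta)j})$ cells, each with list length at most $N/r^j$ and weight at most $(D+1)r^{-2j}$. To locate $z$, we descend through the cones over the simplices. This takes a bounded number of linear sign tests at each depth.

(i) Stop at the first depth $i$ with $r^i\ge t$. The construction takes time

$$O\Big(\sum_{j\le i}r^{(D+\eta)j}N/r^j\Big)=O(Nt^{D-1+\eta}).$$

For $z$ in the cone over a final cell, let $b=a+\sum_{g\in L}\operatorname{sign}(g^\top z)g$. Then $b^\top z=h(z)$. Moreover, $b$ is a combination of the $g_n$ with coefficients in $[-1,1]$, so $b^\top z'\le h(z')$ for all $z'$. Thus $b$ is a subgradient.

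(ii) Put $W_0=D+1$, and let $J$ be the least integer with $2W_0r^{-2J}\le2^{-D-1}\xi$. Then $r^J=O(\xi^{-1/2})$. Run the recursion to depth $J$, but apply Proposition 3 to every cell of depth $j=0,\dots,J$ as soon as it is created, with

$$\nu_j=C'(J+1)^{D/2}r^{D(J-j)}.$$

The weight bounds remain valid. For a large enough constant $C'$, the loss in one application is at most

$$CW_0r^{-2j}\nu_j^{-2/D}\le W_0r^{-2J}/(J+1).$$

The losses along any branch therefore add up to at most $W_0r^{-2J}$. At depth $J$, discard the list and put $a_S=a$. This loses at most another $W_0r^{-2J}$. All losses are nonnegative, so (3.1) gives (3.2).

The initial cells cost $O(N^{1+\eta})$. A cell of depth $j\ge1$ is created from a list of length at most $\nu_{j-1}=O(\nu_j)$, so it costs $O(\nu_j^{1+\eta})$. Summing over the cells gives

$$O\Big(\sum_{j\le J}r^{(D+\eta)j}\nu_j^{1+\eta}\Big)=O\big(\xi^{-D/2-O(\eta)}\big).$$

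As $\eta$ is arbitrary, the proof is complete. □

## 4 Computation of $\mathcal M(X)$

We begin with an approximate counterpart of Proposition 2 of Mizera and Müller (2001). Apply Proposition 4(ii) to the matrix $X$, and let $\mathcal B_\xi$ be the set of vertices of the resulting simplices. It has $O(\xi^{-(p-1)/2-\eta})$ elements. By (3.1), each $v\in\mathcal B_\xi$ satisfies $2^{-p}\le\|Xv\|_1\le1$.

**Proposition 5** *For every $\omega\in[0,1]^N$, and in particular for the indicator of every set $E$,*

$$\max_{v\in\mathcal B_\xi}m(v,\omega,X)\ge(1-\xi)\max_{\beta\ne0}m(\beta,\omega,X).$$

*Moreover, $\min_{v\in\mathcal B_\xi}\kappa(v)\le\kappa^*+\xi N$.*

*Proof.* After scaling, a given $\beta$ is a convex combination $\sum_i\lambda_iv_i$ of the vertices of one simplex $S$. By (3.2),

$$(1-\xi)\sum_i\lambda_i\|Xv_i\|_1\le a_S^\top\beta\le\|X\beta\|_1.$$

By convexity,

$$\sum_n\omega_n|x_n^\top\beta|\le\sum_i\lambda_i\sum_n\omega_n|x_n^\top v_i|.$$

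Together these give $(1-\xi)m(\beta,\omega,X)\le\max_im(v_i,\omega,X)$, which is the first assertion.

Now let $(\beta,\omega)$ attain $\kappa^*$, and choose $v\in\mathcal B_\xi$ with $m(v,\omega,X)\ge(1-\xi)/2$. For $\omega'=(1-\xi)\omega+\xi\mathbf 1$ we get

$$m(v,\omega',X)\ge(1-\xi)^2/2+\xi\ge1/2,$$

while $\sum_n\omega_n'\le\kappa^*+\xi N$. □

*Proof of the Theorem.* Let $G$ be the matrix defined at the end of Section 2, so that $D=q-1$.

(a) Let $\mathcal B$ contain one nonzero vector orthogonal to each linearly independent set of $p-1$ design points. By Proposition 2 of Mizera and Müller (2001), quoted in Section 1,

$$\mathcal M(X)=\min_{\beta\in\mathcal B}\lceil\kappa(\beta)\rceil.$$

Use Proposition 4(i) with $t=N$ if there is an intercept, and with $t=N^{1-1/p}$ otherwise. The preprocessing takes time $O(N^{p-1+\eta})$ and $O(N^{p-1+1/p+\eta})$, respectively.

Fix $\beta\in\mathcal B$ and compute $\|X\beta\|_1$. By (2.2), the value of the concave function $s\mapsto\phi(s\beta)$ at any $s\geq0$, together with a supergradient, now costs two calls of Proposition 4(i). Their arguments are affine in $s$.

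We maintain an interval $I$ containing a maximizer, starting from $[0,N/\|X\beta\|_1]$. We simulate the two calls for all interior points $s$ of $I$ at once. Each test asks for the sign of an affine function of $s$. If that function has a unique root, and the root is interior to $I$, we compute a supergradient there. We then keep the part of $I$ towards which it points, or either part if it is zero. After this, the outcome of the test is constant on the interior of $I$. For a final batch of tests, we sort the roots and apply the same step by bisection.

This uses $O(\log N)$ evaluations in all. At the end, $\phi(s\beta)$ is affine on $I$. By Proposition 1, its larger endpoint value is $\kappa(\beta)$.

One direction thus costs $O((\log N+N/t)\log N)$, and there are at most $\binom N{p-1}$ directions. Sorting for the best direction yields the set $E$.

(b) Let $0<\xi\le1/2$. Compute $\mathcal B_\xi$, and apply Proposition 4(ii) to $G$. For $v\in\mathcal B_\xi$, Proposition 1 gives

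$$\kappa(v)=\max\{\phi(sv):0\le s\le2^pN\}.$$

On this range, each norm in (2.2) is at most $(2^p+1)N$. By (3.2) and homogeneity, we can therefore evaluate $\phi(sv)$ in time $O(\log(1/\xi))$ with error at most $\alpha=3(2^p+1)\xi N$.

We maximize by trisection. Compare the approximate values at the two points that divide the current interval into thirds. Discard the outer third adjacent to the point with the smaller value, breaking ties arbitrarily. By concavity, the true values on the discarded third exceed the true value at that point by at most $2\alpha$. So the true maximum over the interval drops by at most $2\alpha$.

After $O(\log(1/\xi))$ steps, the interval has length at most $\xi N$. The Lipschitz constant is at most one. Hence one more evaluation gives $\kappa(v)$ with error $O(\xi N\log(1/\xi))$.

Let $\hat v\in\mathcal B_\xi$ have the smallest estimate. By Proposition 5,

$$\kappa(\hat v)\le\kappa^*+O(\xi N\log(1/\xi)).$$

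Taking $\xi$ to be a small constant multiple of $\varepsilon/\log(1/\varepsilon)$, we obtain

$$\kappa(\hat v)-\varepsilon N\le\kappa^*\le\kappa(\hat v).\tag{4.1}$$

Compute $\kappa(\hat v)$ exactly by sorting. Let $E$ consist of the indices of the $\lceil\kappa(\hat v)\rceil$ largest values $|x_n^\top\hat v|$. Then $m(E,X)\ge1/2$, and (2.1) and (4.1) give the bounds on $\operatorname{card}E$.

The total time is that of Proposition 4(ii) for $X$ and for $G$, plus $O(\log^2(1/\xi))$ for each element of $\mathcal B_\xi$, plus one sort. □

In outline, the algorithm of part (b) has the form

```
tree <- simplices and linear functions of Proposition 4(ii) for G
B.xi <- vertices of the simplices of Proposition 4(ii) for X
for (v in B.xi)
    est[v] <- maximum of phi(s*v) over s, by trisection,
              with all norms read from tree
v.opt <- the v with the smallest est[v]
E.opt <- indices of the ceiling(kappa(v.opt)) largest |x_n' v.opt|
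```

This algorithm can also certify the exact value. Take $\varepsilon=\delta/N$ with $0<\delta\le1/2$. Then (4.1) encloses $\kappa^*$ in an interval of length $\delta$. By (2.1), this determines $\mathcal M(X)$ whenever $\kappa^*$ is farther than $\delta$ from the nearest integer.

The constants in both algorithms are large, and we have not implemented them.

## 5 $\mathcal M(X)$ and the identification index

The breakdown point of M-estimators with a slowly varying objective function depends on the design through the identification index

$$\mathcal N(X)=\max_{\beta\ne0}\operatorname{card}\{n:x_n^\top\beta=0\};$$

see Mizera and Müller (1999). For $x_n=(1,t_n^\top)^\top$, this is the largest number of points $t_n$ on one hyperplane of $\mathbb R^{p-1}$. For $p\ge3$ it can be computed in time $O(N^{p-1})$ (Edelsbrunner et al., 1986), and we know of no smaller exponent. For $p=3$, even the detection of four collinear points in truly subquadratic time is listed as open by Dutta et al. (2026).

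**Proposition 6** *Let $x_n=(1,t_n^\top)^\top$, where the coordinates of the $t_n$ are integers of absolute value at most a positive integer $T$. Let $1\le l\le N$. In time $O(N)$ one can form designs $X_2,\dots,X_p$, each with an intercept, $p$ columns, rank $p$ and $O(N)$ rows, such that*

$$\mathcal N(X)\ge l\iff\mathcal M(X_j)\le2N+2\ \text{ for some }j.$$

*Their entries are rational numbers with $O(\log(NT))$ bits.*

*Proof.* Divide the $t_n$ by $T$, which does not change $\mathcal N(X)$. Put

$$k=2N+2,\qquad\delta=\frac1{p!\,T^{p-1}},\qquad U=4p^2,\qquad H=2pU,$$

$$R=12p^3k,\qquad A=Rp(p-1)-2l\delta.$$

Then $H+U\le A\le Rp^2$.

Fix $j\in\{2,\dots,p\}$. Write $\gamma=\beta_j$, $u_n=x_n^\top\beta$, $c_1=\beta_1$, and $c_i=\beta_1+\beta_i$ for $i\ne1,j$. The rows of $X_j$, written as linear forms in $\beta$, are:

1. four copies of $u_n$, for each $n$;
2. $R$ copies of each of $c_i+p\gamma$ and $c_i-p\gamma$, for each $i\ne j$;
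3. the pair $\ell+H\gamma$, $\ell-H\gamma$, for each of the $2N$ forms $\ell=u_n\pm\delta\gamma$;
4. the two forms $\beta_1\pm A\gamma$.

The coefficient of $\beta_1$ is always one, and the forms of type 2 have rank $p$. Let $\mu=\max_{i\ne j}|c_i|$. The forms of types 1 and 2, and the forms $\ell$, are bounded in absolute value by $2p\max(\mu,|\gamma|)$.

Suppose first that $\mu>U|\gamma|$. Then rows of types 1–3 have absolute value at most $4p\mu$, and rows of type 4 at most $\mu+R\mu/4$. Any $k$ rows contribute at most $(4pk+2+R/2)\mu<R\mu$ to $\|X_j\beta\|_1$. The rows of type 2 alone contribute at least $2R\mu$. So no $k$ rows carry half of the norm.

Suppose next that $\beta\ne0$ and $\mu\le U|\gamma|$. Then $\gamma\neq0$, and we scale $\beta$ so that $\gamma=1$. A pair of type 3 has absolute values $H+|\ell|$ and $H-|\ell|$. Rows of types 1 and 2 have absolute value at most $H$. Rows of type 4 have absolute value at least $H$, with sum $2A$. The $k$ largest absolute values are therefore those of type 4 and the larger one from each pair. The sum of all the others, minus the sum of these, equals

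$$F(\beta)=4\Big\{\sum_n\min(|u_n|,\delta)-(N-l)\delta\Big\}+2R\sum_{i\ne j}\max(|c_i|-p,0).$$

Here we used $|u+\delta|+|u-\delta|=2\max(|u|,\delta)$, and the same identity for the rows of type 2. Consequently, $\mathcal M(X_j)\le k$ if and only if $F(\beta)\le0$ for some $\beta$ with $\gamma=1$ and $\mu\le U$.

If $\mathcal N(X)\ge l$, take $\beta\ne0$ with $u_n=0$ for $l$ indices. Not all of $\beta_2,\dots,\beta_p$ vanish. Choose $j\ge2$ with $|\beta_j|$ largest, and scale to $\beta_j=1$. Then $|\beta_1|\le p-1$, so $\mu\le p$ and $F(\beta)\le0$.

Conversely, $F(\beta)\le0$ implies $|u_n|<\delta$ for at least $l$ indices. Suppose that $p$ of the corresponding $x_n$ were linearly independent. Their determinant would be at least $T^{1-p}$ in absolute value, and Cramer's rule would give $1=\beta_j<p!\,T^{p-1}\delta=1$. So these $x_n$ have rank less than $p$, and $\mathcal N(X)\ge l$. □

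By bisection on $l$, an $O(N^c)$ algorithm for $\mathcal M$ on designs with an intercept, with $c\ge1$, computes $\mathcal N$ for integer points in time $O(N^c\log N)$. Any exponent below $p-1$ in part (a) would therefore carry over to this classical problem. This is a reduction, not an unconditional lower bound. We do not claim that the other exponents in the Theorem are optimal.

## 6 $\mathcal M(X)$ as a design criterion

**Example 1.** Three parameters

Quadratic regression in one variable and linear regression in two variables both have $p=3$ and an intercept. Enumeration evaluates a design in time $O(N^3\log N)$. The Theorem gives the exact value in time $O(N^{2+\eta})$, and the value up to one observation in time $O(N^{1+\eta})$. By Proposition 6, removing that last unit of uncertainty for all designs with $p=3$ and an intercept is as hard as finding the largest collinear subset of a planar set of integer points.

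**Example 2.** Quadratic regression and D-optimality

Mizera and Müller (2001) suggested, without proof, that D-optimal designs maximize $\mathcal M(X)$. For quadratic regression on $[-1,1]$ with $N=120$, the D-optimal design has $\mathcal M(X)=20$.

Take instead 30 repetitions at each of $-1,-\frac12,\frac12,1$. A direction in $\mathcal B$ is a quadratic polynomial vanishing at two of these points. If its zeros are symmetric about $0$, its absolute values at the other two points are equal, and $\kappa=30$. In the remaining four cases they are in the ratio $2:1$, and $\kappa=45/2$. Hence $\mathcal M(X)=23$. The criterion $\mathcal M(X)$ must therefore be evaluated separately from D-optimality.
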